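\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\fm}{\mathfrak{m}}
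\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jp}[1]{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Pointwise and Uniform Optimality of Kernel Ridge Regression:\\
A Characterization for Isotropic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which isotropic Sobolev kernels make kernel ridge regression minimax optimal over H\"older--Zygmund balls, in pointwise and uniform loss in the interior of the domain. Let $K$ be a radial kernel on $\RR^d$, $d\ge2$, with spectral density comparable to $(1+|\xi|)^{-\nu}$. The minimax rates are attained, with their correct dependence on the noise level, if and only if $K$ belongs locally to the Besov space $B^\nu_{1,\infty}$. This condition gives the exact rates for the function and its derivatives on every Lipschitz domain and for every measurable design density bounded above and below. If it fails, no choice of the ridge parameter is optimal at the center of a large cube with uniform design. It follows that Sobolev norm equivalence alone guarantees optimality for all radial profiles that are positive definite on $\RR^D$ exactly when $D\ge2d+2$. The criterion is false for $d=1$ and for general stationary kernels. The proofs rest on a Wiener lemma for kernels built from spherical shells, which allows rough coefficients and assumes no rate of $L^1$ decay.
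\end{abstract}

\section{Introduction}

\subsection{Motivation}
The $L^2$ rate of kernel ridge regression (KRR) over a H\"older ball does not change when the norm of the reproducing kernel Hilbert space (RKHS) is replaced by an equivalent one. Hou and Li \cite{HouLi} showed that the error at a point has no such invariance. For targets of smoothness $s$, they constructed a wavelet kernel with RKHS $H^{s+d/2}$ that attains the pointwise and uniform minimax rates. They also constructed kernels with the same RKHS whose population bias is too large by a power of the bandwidth.

Some property of the kernel that the RKHS does not record therefore decides whether KRR is as accurate at a point as a local polynomial estimator. The examples in \cite{HouLi} do not identify this property. They also leave open whether a bad kernel can be rescued by a different ridge parameter. We answer both questions for isotropic kernels in dimension at least two.

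\subsection{Contributions}
Let $K$ be isotropic, with spectral density of order $|\xi|^{-\nu}$.
\begin{itemize}
\item KRR is pointwise optimal if and only if it is uniformly optimal, and both hold if and only if the finite differences of $K$ of an order $k>\nu$ satisfy
\[
  \int_{|x|\le R}|\nabla_u^kK(x)|\dd x\le C_R|u|^\nu
  \qquad\text{for every }R
\]
(Theorem~\ref{thm:main}). In particular, optimality at the centers of cubes, for the uniform design and one smoothness index, implies optimality for all admissible domains, designs, smoothness indices and derivatives. If the exponent $\nu$ is missed by a positive amount, every tuning loses a power of the sample size (Theorem~\ref{thm:power}).

\item The criterion holds automatically if the radial profile of $K$ is positive definite in dimension $2d+2$, and $2d+1$ is not enough (Corollary~\ref{cor:dimension}). Thus the obstruction of \cite{HouLi} never occurs, at interior points, for radial kernels that are valid in all dimensions.

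\item Isotropy and $d\ge2$ are both needed. Without either one, there are kernels that satisfy the criterion and are not optimal (Theorem~\ref{thm:counter}).
\end{itemize}

\subsection{Related Works}
\paragraph{Local risks of kernel methods.}
The benchmark rates are due to Stone \cite{Stone80,Stone82}. The Sobolev-norm bounds of Fischer and Steinwart \cite{FS} imply uniform bounds, at the cost of $d/2$ derivatives. Local guarantees under eigenfunction or source conditions appear in \cite{YBP,LiuLi,TuoZou}, and Peng \cite{Peng} bounds the sup-norm error of KRR in terms of population quantities. The closest work is \cite{HouLi}. We take from it the statistical model and the idea of treating a measurable design density by a Neumann series and a Wiener lemma. We know of no earlier condition on the kernel that is both necessary and sufficient.

\paragraph{Equivalent kernels and Lebesgue constants.}
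The local behavior of smoothing splines goes back to Silverman \cite{Silverman} and Nychka \cite{Nychka}. Lebesgue constants are bounded for certain Sobolev kernels on compact manifolds \cite{HNW} and for Mat\'ern interpolation on grids \cite{Bejancu}. These results prove rapid decay of the weights for particular kernels. Our criterion also admits kernels whose weights keep a fixed share of their mass at a macroscopic distance.

\paragraph{Wiener lemmas.}
The theorem of Sun \cite{Sun}, used in \cite{HouLi}, requires a polynomial weight. Without a weight, the Schur algebra is not inverse-closed \cite{Tessera}, and the norm of an inverse in the Wiener algebra cannot be controlled \cite{WienerPitt,Nikolski}. Radial functions are an exception: away from the origin their Fourier transforms form a weighted one-dimensional algebra \cite{Gatesoupe}, and weights restore norm control \cite{GK}. Our scalar Corollary~\ref{cor:wiener} is in substance a combination of these two facts. A design density destroys radial symmetry, and Lemma~\ref{lem:wiener} is the extension that this requires.

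\section{Problem formulation}

Let $\Omega\subset\RR^d$ be the closure of a bounded Lipschitz domain. The data are $n$ independent copies of $(X,Y)$, with $X\in\Omega$ and $Y=f^\ast(X)+\epsilon$.

\begin{assumption}[Design and noise]\label{ass:model}
The variable $X$ has a measurable density $p$ with $0<p_-\le p\le p_+$ on $\Omega$, and $\EE[e^{t\epsilon}\mid X]\le e^{\sigma^2t^2/2}$ for all $t\in\RR$.
\end{assumption}

Let $\FF_s$ be the unit ball of $B^s_{\infty,\infty}(\Omega)$, defined by restriction from $\RR^d$. Let $\mathcal P$ be the set of laws that satisfy Assumption~\ref{ass:model} with $f^\ast\in\FF_s$. The effective sample size is
\[
  N:=n/\sigma^2 .
\]
For a derivative of order $m<s$, the minimax squared risks have the orders
\begin{equation}\label{eq:benchmark}
  N^{-2(s-m)/(2s+d)}\quad\text{at a point},\qquad
  \Bigl(\frac{\log N}{N}\Bigr)^{2(s-m)/(2s+d)}\quad\text{uniformly on a ball}.
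\end{equation}
See \cite{Stone80,Stone82}; the Gaussian testing arguments behind the lower bounds involve $n$ and $\sigma$ only through $N$.

Write $\jp\xi=(1+|\xi|^2)^{1/2}$. A \emph{Sobolev kernel of order $\nu>d$} is a function
\[
  K(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}\mu(\xi)\dd\xi,
  \qquad \mu\text{ even},\qquad
  c\jp\xi^{-\nu}\le\mu(\xi)\le C\jp\xi^{-\nu}.
\]
It is \emph{isotropic} if it is radial. The RKHS of $K(x-y)$ is $H^{\nu/2}(\RR^d)$, with an equivalent norm $\norm\cdot_K$. The KRR estimator and its population version are
\[
  \widehat f_\lambda=\argmin_f\Bigl\{\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\norm f_K^2\Bigr\},
  \qquad
  f_\lambda=\argmin_f\Bigl\{\int_\Omega(f^\ast-f)^2p+\lambda\norm f_K^2\Bigr\}.
\]
On $\Omega$ they depend only on the values of $K$ on $\Omega-\Omega$. Throughout,
\[
  0<s\le\tau:=(\nu-d)/2 .
\]
The case $s=\tau$ is the one studied in \cite{HouLi}. In that case the pointwise tuning below is $\lambda\asymp\sigma^2/n$, which includes the posterior mean under the Gaussian process prior with covariance $K$.

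We write $K\in B^\nu_{1,\infty,\mathrm{loc}}$ if $\chi K\in B^\nu_{1,\infty}(\RR^d)$ for every $\chi\in C_c^\infty$. This is equivalent to the finite-difference condition of the introduction. We refer to \cite{Triebel} for standard facts about Besov spaces.

\section{A criterion for pointwise and uniform optimality}

By the \emph{reference model of size $L>1$} we mean the cube $\Omega=[-L,L]^d$ with uniform design and independent $\mathcal N(0,\sigma^2)$ noise. Enlarging $L$ is the same as fixing a shorter length scale for the kernel on the unit cube.

\begin{theorem}[Characterization of the optimal isotropic kernels]\label{thm:main}
Let $d\ge2$, let $K$ be an isotropic Sobolev kernel of order $\nu$, and let $0<s\le\tau$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $K\in B^\nu_{1,\infty,\mathrm{loc}}$.

\item For every $\Omega$, every compact $\Omega'$ in its interior, all $p_-,p_+,\sigma_0>0$, and every multi-index $\alpha$ with $m=|\alpha|<s$, there are $C$ and $N_0$ such that, whenever $\sigma\ge\sigma_0$ and $N\ge N_0$,
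\begin{align*}
  \sup_{\mathcal P}\sup_{x\in\Omega'}\EE|D^\alpha(\widehat f_\lambda-f^\ast)(x)|^2
  &\le CN^{-\frac{2(s-m)}{2s+d}}
  &&\text{for }\lambda\asymp N^{-\frac\nu{2s+d}},\\
  \sup_{\mathcal P}\EE\sup_{x\in\Omega'}|D^\alpha(\widehat f_\lambda-f^\ast)(x)|^2
  &\le C\Bigl(\frac{\log N}N\Bigr)^{\frac{2(s-m)}{2s+d}}
  &&\text{for }\lambda\asymp\Bigl(\frac{\log N}N\Bigr)^{\frac\nu{2s+d}}.
\end{align*}

\item In reference models of arbitrarily large size $L$, for all $\sigma\ge1$ and $N\ge N_L$,
\[
  \inf_{\lambda>0}\sup_{f^\ast\in\FF_s}\EE|\widehat f_\lambda(0)-f^\ast(0)|^2
  \le C_LN^{-2s/(2s+d)}.
\]

\item In reference models of arbitrarily large size $L$, for all $\sigma\ge1$ and $N\ge N_L$,
\[
  \inf_{\lambda>0}\sup_{f^\ast\in\FF_s}\EE\sup_{|x|\le1}|\widehat f_\lambda(x)-f^\ast(x)|^2
  \le C_L\Bigl(\frac{\log N}N\Bigr)^{2s/(2s+d)}.
\]

\item In reference models of arbitrarily large size $L$, for all small $\lambda$,
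\[
  \mathrm{bias}(\lambda):=\sup_{f^\ast\in\FF_s}|f_\lambda(0)-f^\ast(0)|\le C_L\lambda^{s/\nu}.
\]
\end{enumerate}
If $s\ge d/4$, the equivalence persists when \textup{(c)} and \textup{(d)} are required only for $\sigma=1$.
\end{theorem}

The rates in (b) are those of \eqref{eq:benchmark}. Since (a) does not involve $s$, we call a kernel with these properties \emph{optimal}.

\begin{theorem}[Polynomial loss]\label{thm:power}
In the setting of Theorem~\ref{thm:main}, suppose that $K\notin B^{\nu-\delta}_{1,\infty,\mathrm{loc}}$ for some $\delta>0$. Then there is $\eta>0$ such that, for every large $L$, the bound in \textup{(c)} fails even with $N^{-2s/(2s+d)+\eta}$ on the right. If $s\ge d/4$, it fails for $\sigma=1$.
\end{theorem}

The mechanism is as follows. Condition (a) says that each normalized frequency block of $K$ has bounded $L^1$ norm, and optimality needs the same property of a resolvent. A radial function is a superposition of spherical shells. At unit frequency, a shell of radius $R$ and unit mass has $L^2$ operator norm $O(R^{-(d-1)/2})$, the reciprocal of the square root of its volume. A product of shells and multiplication operators is supported near its largest shell, in a layer whose thickness is governed by the second largest radius $R'$. The thickening costs a factor $R'^{1/2}$ in the Cauchy--Schwarz inequality. The operator norm of the second shell pays for it precisely when $d\ge2$.

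Appendix~\ref{app:wiener} makes this rigorous. Appendices~\ref{app:suff} and \ref{app:nec} prove sufficiency and necessity.

\begin{remark}[Scope]
Nothing is claimed at boundary points of $\Omega$. The ridge parameter in (c) and (d) is arbitrary but deterministic. For $s<d/4$, the proof that (c) or (d) implies (a) uses the uniformity of the bound in $\sigma$, and we have not proved this implication at a single noise level. The bias bound behind (b), Proposition~\ref{prop:bias}, is deterministic and applies to fixed designs as well.
\end{remark}

\section{Consequences for families of kernels}

\begin{corollary}[When norm equivalence suffices]\label{cor:dimension}
Let $d\ge2$ and $\nu>d$. Every Sobolev kernel $K(x)=k(|x|)$ of order $\nu$ on $\RR^d$ whose profile $k$ is positive definite on $\RR^{2d+2}$ is optimal. There is a Sobolev kernel of order $\nu$ on $\RR^d$ whose profile is positive definite on $\RR^{2d+1}$ and which is not optimal.
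\end{corollary}

The first statement covers every Gaussian scale mixture that is a Sobolev kernel, such as the Mat\'ern kernels and $\exp(-|x|^\beta)$ for $0<\beta<2$. It asks for no estimate on derivatives of the spectral density. The proof is in Appendix~\ref{app:examples}.

\begin{corollary}[Closure properties]
For $d\ge2$, sums, products and rescalings of optimal kernels are optimal.
\end{corollary}
\begin{proof}
Rescaling preserves (a). If the orders are $\nu_1\le\nu_2$, the sum and the product are Sobolev kernels of order $\nu_1$. The space $B^{\nu_1}_{1,\infty}$ contains $B^{\nu_2}_{1,\infty}$, and it is an algebra because $\nu_1>d$.
\end{proof}

\begin{remark}[Singularities away from the origin]
Near the unit sphere, $(1-|x|)_+^\beta$ lies in $B^\nu_{1,\infty}$ exactly when $\beta\ge\nu-1$. For $\beta>(d+1)/2$ this function is a Sobolev kernel of order $d+1$ \cite[Theorem~1]{BFFP}. It is therefore optimal exactly when $\beta\ge d$.
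\end{remark}

\section{A counterexample without isotropy}

\begin{theorem}[Isotropy and $d\ge2$ are needed]\label{thm:counter}
For every $d\ge1$ and $\nu>d$ there is a Sobolev kernel $K\in B^\nu_{1,\infty}(\RR^d)$ of order $\nu$ for which the bounds in \textup{(c)}, \textup{(d)} and \textup{(e)} fail for every $L>1$ and every $0<s\le\tau$.
\end{theorem}

For $d=1$ this kernel is even, hence isotropic. The Rudin--Shapiro example of \cite{HouLi} makes the frequency blocks of the kernel large in $L^1$. Here those blocks stay bounded, and only the blocks of the resolvent grow. The construction, given in Appendix~\ref{app:examples}, is a form of the Wiener--Pitt phenomenon \cite{WienerPitt,Nikolski}.

\appendix

\section{A Wiener lemma for spherical shells}\label{app:wiener}

\subsection{Notation}
In all the appendices we put
\[
  r=\nu/2,\qquad r'=d/2+\tau/4,\qquad a=(d-1)/2,
\]
and we fix an integer $M>2\nu$. Note that $d/2<r'<r$, and that $2r'+m<\nu$ for $m<\tau$. For dyadic $t<1$, let $\Pi_t=\varphi_0(tD)$ be the radial Littlewood--Paley block at frequency $1/t$, and let $\Pi_1$ be the low-frequency block. For a Fourier multiplier $\fm$, let $\norm\fm_\cA$ be the $L^1$ norm of its inverse Fourier transform. Balls are written $B(x,\rho)$.

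The Fourier transform of the uniform probability measure on the sphere of radius $\rho$ is $O(\jp{\rho\xi}^{-a})$, and its gradient is $O(\rho\jp{\rho\xi}^{-a})$ \cite[Chapter~IV]{SteinWeiss}. Hence
\begin{equation}\label{eq:sphere}
  |\widehat g(\xi)|\lesssim\jp{\rho\xi}^{-a}\norm g_1
  \qquad\text{if $g$ is radial and vanishes on }B(0,\rho).
\end{equation}

Fix a scale $h>0$ and tile $\RR^d$ by cubes $Q$ of side $h$. For Borel functions $F$ and signed measures $g$, set
\[
  \norm F_\XX^2=h^d\sum_Q\sup_Q|F|^2,\qquad
  \norm g_{\XX'}^2=h^{-d}\sum_Q|g|(Q)^2 .
\]
The notation $\norm F_\infty$ means the supremum over all points. Sobolev embedding on each cube and duality give
\begin{equation}\label{eq:amalgam}
  \norm F_\XX\lesssim\norm{\jp{hD}^{r'}F}_2,\qquad
  \norm{\jp{hD}^{-r'}g}_2\lesssim\norm g_{\XX'} .
\end{equation}

We call an operator $\sT$ on $\XX$ \emph{tame}, with constant $C_1$, if
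\begin{equation}\label{eq:tame}
\begin{gathered}
  \norm{\sT F}_\XX\le C_1\norm F_\XX,\qquad
  \norm{\sT F}_\infty\le C_1\norm F_\infty,\\
  |\sT F(x)|\le C_1\rho^{-a}h^{-1/2}\norm F_\XX
  \quad\text{whenever }F=0\text{ on }B(x,\rho).
\end{gathered}
\end{equation}
A product $\sT_1\sT_2$ of tame operators is tame. For the third bound, split $\sT_2F$ into its parts inside and outside $B(x,\rho/2)$.

A convolution kernel $k$ has \emph{shell norm at most $\Lambda$} if it is a countable sum $k=\sum_i\kappa_i$ with
\[
  \supp\kappa_i\subset\{y:\,\bigl||y|-\rho_ih\bigr|\le w_ih\},\qquad
  \rho_i\ge0,\quad w_i\ge1,\quad R_i:=\rho_i+w_i,
\]
and
\[
  \sum_i\norm{\kappa_i\ast{}}_{\XX'\to\XX}\,R_i^aw_i^{1/2}\le\Lambda .
\]

\subsection{Inversion with rough coefficients}

\begin{lemma}[Wiener lemma for shells]\label{lem:wiener}
Let $d\ge2$. Let $k$ have shell norm at most $\Lambda$, where $\Lambda\ge1$, and let $q$ be a signed measure with $|q|(Q)\le C_0h^d$ for all $Q$. Then $\sB F:=k\ast(Fq)$ is tame with constant $C\Lambda$. If in addition $\norm{\sB^j}_{\XX\to\XX}\le C_0\vartheta^j$ for all $j\ge0$ and some $\vartheta\in(0,1)$, then $(I-\sB)^{-1}$ is tame with constant $C\Lambda^4$. Here $C$ depends only on $d$, $C_0$ and $\vartheta$.
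\end{lemma}

\begin{proof}
By scaling we may take $h=1$. Put $\sB_iF=\kappa_i\ast(Fq)$ and $v_i=R_i^aw_i^{1/2}$. If $\sT F(x)$ depends only on the values of $F$ on a set that meets $V$ unit cubes, then
\begin{equation}\label{eq:cs}
  |\sT F(x)|\le\norm\sT_{\XX\to\XX}V^{1/2}\norm F_\infty .
\end{equation}
For $\sB_i$ we have $V\lesssim v_i^2$. If $F=0$ on $B(x,\rho)$, only terms with $R_i\ge\rho$ contribute to $\sB F(x)$. These two observations prove the first assertion.

For the second, use the equivalent norm $\sup_j\vartheta^{-j}\norm{\sB^jF}_\XX$ on $\XX$. In this norm $\norm\sB\le\vartheta$. Choose $R_0=C\Lambda^{1/a}$ so that $\sum_{R_i>R_0}\norm{\sB_i}\le(1-\vartheta)/2$. Merge all terms with $R_i\le R_0$ into one term $\sB_0$, with $\rho_0=0$ and $w_0=R_0$. Order the indices by $R_i$, breaking ties arbitrarily. The sum of the $\sB_i$ over any initial segment of this order has norm at most $\vartheta_1:=(1+\vartheta)/2$. Since $v_0=R_0^{d/2}\lesssim\Lambda^2$, we also have $\sum_i\norm{\sB_i}v_i\lesssim\Lambda^2$.

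Expand $\sB^j$, $j\ge2$, into monomials in the $\sB_i$. In each monomial, mark the first position that carries the largest index $i$. Among the remaining positions, mark the first one that carries their largest index $i'$. Once the two positions and the two indices are fixed, each unmarked index ranges independently over an initial segment, either $\{l\le i'\}$ or $\{l<i'\}$. Summing over the unmarked indices gives an operator $\sT$ with
\[
  \norm\sT\le\vartheta_1^{\,j-2}\norm{\sB_i}\norm{\sB_{i'}} .
\]
Every factor other than the first marked one has range at most $R_{i'}$. Hence $\sT F(x)$ depends only on the values of $F$ on
\[
  \{y:\,\bigl||y-x|-\rho_i\bigr|\le w_i+jR_{i'}\}.
\]
The number of unit cubes that meet this set is at most a constant times
\[
  (jR_i)^{d-1}(w_i+jR_{i'})\lesssim j^dR_i^{d-1}w_iR_{i'}\le j^dv_i^2v_{i'}^2 .
\]
The last step uses $R_{i'}\le R_{i'}^{d-1}$, that is, $d\ge2$. Apply \eqref{eq:cs}, and sum over $i$, $i'$ and the at most $j^2$ pairs of positions. This gives
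\[
  \norm{\sB^jF}_\infty\lesssim j^{2+d/2}\vartheta_1^{\,j}\Lambda^4\norm F_\infty .
\]
If $F=0$ on $B(x,\rho)$, only terms with $jR_i\ge\rho$ contribute at $x$, so that
\[
  |\sB^jF(x)|\lesssim j^2\vartheta_1^{\,j}(j/\rho)^a\Lambda^4\norm F_\XX .
\]
Summing the Neumann series completes the proof.
\end{proof}

\subsection{Decomposition of radial kernels}
Fix a radial $\Phi\in C_c^\infty(B(0,1/2))$ with $\widehat\Phi(\xi)=1+O(|\xi|^{8M})$. Put $\Phi_t=t^{-d}\Phi(\cdot/t)$ and $\psi_t=\Phi_t-\Phi_{2t}$. The Fourier transform of $\psi_t$ is an entire function of $|\xi|^2$. By the Paley--Wiener theorem, $\psi_t=(t^2\Delta)^{2M}\omega_t$, where $\omega_t=t^{-d}\omega(\cdot/t)$ and $\omega\in C_c^\infty$ is radial with $\widehat\omega(\xi)=O(|\xi|^{4M})$.

\begin{lemma}[Shell decomposition]\label{lem:atoms}
Let $k\in L^1$ be radial and let $t>0$. Then $k\ast\psi_t=\sum_{\ell\ge0}\kappa_{t,\ell}$, where $\kappa_{t,\ell}$ is supported in $\{\,||y|-\ell t|\le t\}\cap\supp(k\ast\omega_t)$ and
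\begin{equation}\label{eq:atom}
  \norm{D^\beta\kappa_{t,\ell}}_1\le b_{t,\ell}\,t^{-|\beta|}\quad(|\beta|\le M),\qquad
  |\widehat\kappa_{t,\ell}(\xi)|\le b_{t,\ell}\jp\ell^{-a}\min\{|t\xi|,|t\xi|^{-1}\}^M .
\end{equation}
The numbers $b_{t,\ell}$ satisfy
\begin{equation}\label{eq:sizes}
  \sum_\ell b_{t,\ell}\lesssim\sum_{|\beta|\le6M}t^{|\beta|}\norm{k\ast D^\beta\omega_t}_1
  \lesssim\sum_{t'}\min\{t/t',t'/t\}^M\norm{\Pi_{t'}k}_1 ,
\end{equation}
where the second inequality is for $t\le1$. For $m=|\alpha|<\tau$, the shell norm of $h^mD^\alpha\kappa_{t,\ell}$ at scale $h$ is at most
\begin{equation}\label{eq:atomshell}
  Cb_{t,\ell}(1+h/t)^{2r'+m}(1+t/h)^{d/2}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\eta\in C_c^\infty(-3/4,3/4)$ whose integer translates sum to one. Put
\[
  g_\ell(y)=\eta(|y|/t-\ell)\,(k\ast\omega_t)(y),\qquad
  \kappa_{t,\ell}=(t^2\Delta)^{2M}g_\ell,\qquad
  b_{t,\ell}=C\sum_{|\beta|\le6M}t^{|\beta|}\norm{D^\beta g_\ell}_1 .
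\]
The first bounds in \eqref{eq:atom} and \eqref{eq:sizes} follow from these definitions and the Leibniz rule. For the Fourier bound, apply \eqref{eq:sphere} to the radial function $(1-t^2\Delta)^{3M}g_\ell$, which vanishes on $B(0,\ell t/4)$. The second bound in \eqref{eq:sizes} follows from the smoothness and the vanishing moments of $\omega$.

By \eqref{eq:amalgam}, convolution with a function $\kappa$ maps $\XX'$ to $\XX$ with norm at most $C\sup_\xi\jp{h\xi}^{2r'}|\widehat\kappa(\xi)|$. The shell of $\kappa_{t,\ell}$ has parameters $w\le1+t/h$ and $R\le(\ell+1)(1+t/h)$. This gives \eqref{eq:atomshell}.
\end{proof}

\begin{corollary}[Radial multipliers]\label{cor:wiener}
Let $d\ge2$. Let $\varphi,\widetilde\varphi\in C_c^\infty(\RR^d\setminus\{0\})$ be radial, with $0\le\widetilde\varphi\le1$ and $\widetilde\varphi=1$ on $\supp\varphi$. Suppose that $\fm$ is radial, that $C_0^{-1}\le\fm\le C_0$ on $\supp\widetilde\varphi$, and that $\norm{\widetilde\varphi\fm}_\cA\le\Lambda$ with $\Lambda\ge1$. Then $\norm{\varphi/\fm}_\cA\lesssim\Lambda^4$.
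\end{corollary}

\begin{proof}
Define $k$ by $\widehat k=\widetilde\varphi(1-\fm/C_0)$, so that $0\le\widehat k\le1-C_0^{-2}$. Its spectrum lies in a fixed annulus. Therefore $k=\sum_{t\in2^\ZZ}k\ast\psi_t$, and the middle term of \eqref{eq:sizes} is $O(\Lambda\min\{t,1/t\}^M)$. By \eqref{eq:atomshell}, $k$ has shell norm $O(\Lambda)$ at scale $1$. Lemma~\ref{lem:wiener} applies with $q$ equal to Lebesgue measure, the bound on powers following from \eqref{eq:amalgam}. Finally, $\varphi/\fm=C_0^{-1}\varphi/(1-\widehat k)$, and the sup-norm operator norm of a convolution is the $L^1$ norm of its kernel.
\end{proof}

\section{Proof of sufficiency}\label{app:suff}

Let $A$ be the Fourier multiplier $1/\mu$, so that $\norm u_K^2=\jp{Au,u}$ and $A^{-1}g=K\ast g$. We identify a measure $W$ with the operator $u\mapsto uW$. For the empirical measure $W=n^{-1}\sum_i\delta_{X_i}$, the mean of $\widehat f_\lambda$ given the design is $(\lambda A+W)^{-1}(f^\ast W)$.

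\subsection{Truncation and a design event}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $K$ be an isotropic Sobolev kernel of order $\nu$ and let $R>0$. There is a radial $\chi\in C_c^\infty$, equal to $1$ on $B(0,R)$, such that $\chi K$ is a Sobolev kernel of order $\nu$. All derivatives of its spectral density are $O(\jp\xi^{-\nu})$.
\end{lemma}

\begin{proof}
Let $\chi_0\in C_c^\infty$ be radial and positive definite, with $\chi_0(0)=1$, and put $\chi_1=\chi_0(\cdot/R')$. Since $\widehat\chi_1\ge0$, Peetre's inequality gives $\mu\ast\widehat\chi_1\asymp\jp\xi^{-\nu}$, uniformly in $R'\ge1$. Let $\chi_2$ be the product of $1-\chi_1$ and a fixed radial cutoff equal to $1$ on $B(0,R)$. As $R'\to\infty$ we have $\chi_2\to0$ in $C_c^\infty$, so $\sup_\xi\jp\xi^\nu|\mu\ast\widehat\chi_2|\to0$. Take $\chi=\chi_1+\chi_2$ with $R'$ large. Derivatives of $\mu\ast\widehat\chi$ can be placed on the Schwartz function $\widehat\chi$.
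\end{proof}

\begin{lemma}[Sampling inequalities]\label{lem:design}
Let $d\ge1$, let $K$ be any Sobolev kernel, and let $0<h\le1$. There is an event $\cE_h$, of probability at least $1-Ch^{-d}e^{-cnh^d}$, on which the empirical measure $W$ and the measure $\widetilde W=W+\one_{\Omega^c}\dd y$ have the following properties. Every cube of side $h$ has mass at most $Ch^d$. For $u\in H^r$ and $m=|\alpha|<\tau$,
\begin{align}
  \norm{\one_\Omega u}_\XX^2+h^{d+2m}\sup_\Omega|D^\alpha u|^2
  &\lesssim\int u^2\dd W+h^\nu\norm u_K^2,\label{eq:sampling}\\
  \norm u_\XX^2&\lesssim\int u^2\dd\widetilde W+h^\nu\norm u_K^2 .\label{eq:sampling2}
\end{align}
The same properties hold for $W=p\dd y$.
\end{lemma}

\begin{proof}
Use a grid of mesh $\varepsilon h$, where $\varepsilon$ is a small constant. Let $\cE_h$ be the event that every grid cube has $W$-mass at most $2p_+(\varepsilon h)^d$, and that every grid cube inside $\Omega$ has mass at least $p_-(\varepsilon h)^d/2$. Chernoff's inequality gives the probability bound.

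Let $x\in\Omega$ and $B=B(x,2\sqrt d\,h)$. By the Bramble--Hilbert lemma \cite{DupontScott} and Sobolev embedding, there is a polynomial $P$ of degree less than $r$ with
\[
  h^{|\beta|}\sup_B|D^\beta(u-P)|\lesssim h^\tau|u|_{H^r(B)},\qquad|\beta|<\tau,
\]
where $|\cdot|_{H^r(B)}$ is the Sobolev--Slobodeckij seminorm. Since $\Omega$ is Lipschitz, $B\cap\Omega$ contains a ball of radius $ch$. All norms on polynomials of bounded degree are equivalent. So for small $\varepsilon$ we have $|P|\gtrsim\sup_B|P|$ on some grid cube inside this ball, and therefore $h^d\sup_B|P|^2\lesssim\int_BP^2\dd W$. It follows that
\[
  h^{d+2|\beta|}\sup_B|D^\beta u|^2\lesssim\int_Bu^2\dd W+h^\nu|u|_{H^r(B)}^2 .
\]
Summing over a cover with bounded overlap gives \eqref{eq:sampling}. For arbitrary $x\in\RR^d$, the ball $B$ contains a ball of radius $ch$ lying in $\Omega$ or in $\Omega^c$. The same argument then gives \eqref{eq:sampling2}.
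\end{proof}

For the rest of this appendix, assume (a). By Lemma~\ref{lem:trunc} we may suppose that $K$ has compact support, that $D^\beta\mu=O(\jp\xi^{-\nu})$, and that $\norm{\Pi_tK}_1\lesssim t^\nu$. This does not change the estimator on $\Omega$. Let $h$ be a small dyadic number with $\lambda\asymp h^\nu$, and let $W$ have the properties in Lemma~\ref{lem:design}.

By \eqref{eq:amalgam} and $r'<r$, there is a constant $c_0$ with $\int u^2\dd\widetilde W\le\frac12(c_0\norm u_2^2+\lambda\norm u_K^2)$. In the next two subsections we divide $W$, $\widetilde W$ and $\lambda$ by $c_0$, which changes none of the fits. Then
\begin{equation}\label{eq:normalized}
  \int u^2\dd\widetilde W\le\tfrac12\norm u_\lambda^2,\qquad
  \norm u_\lambda^2:=\norm u_2^2+\lambda\norm u_K^2 .
\end{equation}

\subsection{The smoother on the whole space}

Let $E$ be the kernel of $(I+\lambda A)^{-1}$, so that $\widehat E=\mu/(\mu+\lambda)$. Put $\fm_t(\xi)=t^{-\nu}\mu(\xi/t)$. Corollary~\ref{cor:wiener} applies to $(\fm_t+z)/(1+z)$, uniformly in $t<1$ and $z\ge0$. The choices $z=\lambda t^{-\nu}$ and $z=0$ give
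\begin{equation}\label{eq:blocks}
\begin{gathered}
  \norm{\Pi_tE}_1\lesssim\min\{1,t/h\}^\nu,\qquad
  \norm{\Pi_t(\delta_0-E)}_1\lesssim\min\{1,h/t\}^\nu,\\
  \norm{\Pi_tA}_{L^\infty\to L^\infty}\lesssim t^{-\nu}.
\end{gathered}
\end{equation}
These bounds also hold for $t=1$, because $\mu$ is smooth and positive.

From now on $t\le1$ is dyadic, and we redefine $\psi_1:=\Phi$, so that $\sum_t\psi_t=\delta_0$. We apply Lemma~\ref{lem:atoms} to $k=K$ and to $k=E-\Phi_h$. At $t=1$ the functions $K\ast\Phi$ and $\lambda^{-1}(E-\Phi_h)\ast\Phi$ are bounded in the Schwartz class, and we cut them into unit shells directly. The pieces satisfy \eqref{eq:atom} with $\jp\xi^{-M}$ as the last factor, which suffices for every use below. By \eqref{eq:sizes} and \eqref{eq:blocks},
\begin{equation}\label{eq:twosizes}
  \sum_\ell b_{t,\ell}\lesssim t^\nu\quad\text{for }K,\qquad
  \sum_\ell b_{t,\ell}\lesssim\min\{t/h,h/t\}^\nu\quad\text{for }E-\Phi_h .
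\end{equation}
For $F\in\XX$, let $SF=(\lambda A+\widetilde W)^{-1}(F\widetilde W)$.

\begin{lemma}[Whole-space estimates]\label{lem:whole}
Let $m=|\alpha|<s$. The following hold with constants independent of $h$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The operator $h^mD^\alpha S$ is tame.
\item For $F\in\XX\cap B^s_{\infty,\infty}$, we have $h^m\norm{D^\alpha(F-SF)}_\infty\lesssim h^s\norm F_{B^s_{\infty,\infty}}$.
\item If $F\in H^r$ vanishes on $B(x,\rho)$ and $\rho\ge2h$, then $h^m|D^\alpha SF(x)|\le C_\rho h^{r-1/2}\norm F_{H^r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=\dd y-\widetilde W$ and $\sB F=E\ast(Fq)$. By \eqref{eq:atomshell}, \eqref{eq:twosizes} and $2r'+m<\nu$, the kernels $E$ and $h^mD^\alpha E$ have bounded shell norm.

On $(H^r,\norm\cdot_\lambda)$ the operator $\sB$ is self-adjoint, with quadratic form $\int u^2\dd q$. By \eqref{eq:normalized} and \eqref{eq:sampling2}, this form lies between $-\frac12\norm u_\lambda^2$ and $(1-c)\norm u_\lambda^2$. By \eqref{eq:amalgam}, this space embeds in $\XX$, and $\sB$ maps $\XX$ boundedly into it. Hence $\norm{\sB^j}_{\XX\to\XX}\lesssim\vartheta^j$ for a fixed $\vartheta<1$, and $(I-\sB)^{-1}$ is tame by Lemma~\ref{lem:wiener}.

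The equation that defines $S$ reads $SF=E\ast(F\widetilde W)+\sB SF$. This shows first that $S$ is tame and then, after differentiation, gives (i). With $G=F-E\ast F$, it also gives
\begin{equation}\label{eq:residual}
  F-SF=(I-\sB)^{-1}G=G+\sB(I-\sB)^{-1}G,
\end{equation}
where $h^mD^\alpha\sB(I-\sB)^{-1}$ is tame. For $|\beta|<s$, \eqref{eq:blocks} yields
\[
  \norm{D^\beta G}_\infty\lesssim\norm F_{B^s_{\infty,\infty}}\sum_tt^{s-|\beta|}\min\{1,h/t\}^\nu
  \lesssim h^{s-|\beta|}\norm F_{B^s_{\infty,\infty}} .
\]
Together with \eqref{eq:residual}, this proves (ii).

For (iii), Plancherel's theorem gives $\norm G_\XX\lesssim\norm G_\lambda\le\lambda^{1/2}\norm F_K$. On $B(x,\rho/2)$ we have $G=-(E-\Phi_h)\ast F$, and only shells with $(\ell+1)t\ge\rho/2$ contribute. For such a shell, \eqref{eq:atom} gives
\[
  \norm{D^\beta\kappa_{t,\ell}}_{H^{-r}}\lesssim b_{t,\ell}\jp\ell^{-a}t^{r-d/2-|\beta|}
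  \le C_\rho b_{t,\ell}\,t^{r-1/2-|\beta|}.
\]
By \eqref{eq:twosizes}, it follows that $h^{|\beta|}|D^\beta G|\le C_\rho h^{r-1/2}\norm F_{H^r}$ on $B(x,\rho/2)$ for $|\beta|<s$. In the last term of \eqref{eq:residual}, split $G$ into its parts inside and outside this ball and apply \eqref{eq:tame}.
\end{proof}

\subsection{The effect of the boundary}

The weights at an interior point may have substantial mass on spheres that cross $\partial\Omega$, so the boundary cannot be discarded by localization. We show that it creates an error of relative size $h^{1/2}$ in $L^2$. This compensates exactly for the factor $h^{-1/2}$ in \eqref{eq:tame}.

\begin{proposition}[Interior bias]\label{prop:bias}
Let $f\in\FF_s$ and $\bar f=(\lambda A+W)^{-1}(fW)$. For $m=|\alpha|<s$ and every compact $\Omega'$ in the interior of $\Omega$,
\[
  \sup_{\Omega'}|D^\alpha(\bar f-f)|\lesssim h^{s-m}.
\]
\end{proposition}

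\begin{proof}
Extend $f$ to a function with fixed compact support and bounded $B^s_{\infty,\infty}$ norm. Put $e=f-Sf$ and $u=e\widetilde W=\lambda ASf$. By Lemma~\ref{lem:whole}(ii), $\norm e_\infty\lesssim h^s$.

\emph{Step 1: splitting the coefficients $u$.}
For $t\ge h$, the last bound in \eqref{eq:blocks} gives
\[
  \norm{\Phi_t\ast u}_\infty\lesssim\lambda\sum_{t'}\min\{1,t'/t\}^M\,t'^{-\nu}(t'^s+h^s)\lesssim\lambda t^{s-\nu}.
\]
Define
\[
  g_t=\begin{cases}
    u+\Phi_h\ast u,&t<h,\\
    (\Phi_t+\Phi_{2t})\ast u,&h\le t<1,\\
    \Phi\ast u,&t=1.
  \end{cases}
\]
Since $\sum_{t<h}\psi_t=\delta_0-\Phi_h$, the sum $\sum_t\psi_t\ast g_t$ telescopes to $u$. Writing $T=\max\{t,h\}$, we have
\begin{equation}\label{eq:gt}
  |g_t|(B(y,T))\lesssim\lambda T^{s-\nu+d}\qquad\text{for all }y .
\end{equation}
Let $\Omega_T=\{y:\dist(y,\Omega^c)>T\}$ and $u_{\rm in}=\sum_t\psi_t\ast(\one_{\Omega_T}g_t)$. This measure is supported in $\Omega$, and
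\[
  \one_\Omega u-u_{\rm in}=\sum_t\one_\Omega\,\bigl(\psi_t\ast(\one_{\Omega_T^c}g_t)\bigr).
\]
Treat the terms with $t<h$ as a single term with kernel $\delta_0-\Phi_h$. Each term is then supported within $2T$ of $\partial\Omega$. That layer has volume $O(T)$, so the term has $\XX'$ norm $O(\lambda T^{s-\nu+1/2})$. Summing over $T\ge h$ gives
\begin{equation}\label{eq:layer}
  \norm{\one_\Omega u-u_{\rm in}}_{\XX'}\lesssim h^{s+1/2}.
\end{equation}

\emph{Step 2: splitting the fit $Sf$.}
Let $\kappa_{t,\ell}$ be the shells of $K$, and put
\[
  Z_{t,\ell}=\{y\notin\Omega_T:\dist(y,\Omega)\le(\ell+1)t\},\qquad
  Z'_{t,\ell}=\{y:\dist(y,\Omega)>(\ell+1)t\}.
\]
Then $Sf=\lambda^{-1}K\ast u=f_{\rm in}+f_{\rm near}+f_{\rm far}$, where
\[
  f_{\rm in}=\frac{K\ast u_{\rm in}}\lambda,\qquad
  f_{\rm near}=\frac1\lambda\sum_{t,\ell}\kappa_{t,\ell}\ast(\one_{Z_{t,\ell}}g_t),\qquad
  f_{\rm far}=\frac1\lambda\sum_{t,\ell}\kappa_{t,\ell}\ast(\one_{Z'_{t,\ell}}g_t).
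\]
By the support of the shells, $f_{\rm far}=0$ on $\Omega$.

Since $K$ has compact support, only shells with $\ell t\lesssim1$ occur. The $T$-neighborhood of $Z_{t,\ell}$ therefore has volume $O(\jp\ell T)$. Apply \eqref{eq:amalgam} at scale $T$, together with \eqref{eq:atom} and \eqref{eq:gt}:
\[
  \norm{\kappa_{t,\ell}\ast(\one_{Z_{t,\ell}}g_t)}_{H^r}
  \lesssim b_{t,\ell}\jp\ell^{-a}t^{-r}(T/t)^{r'}\cdot\lambda T^{s-\nu}(\jp\ell T)^{1/2}.
\]
Because $d\ge2$, we have $a\ge1/2$ and $s\le r-1$. So \eqref{eq:twosizes} gives
\begin{equation}\label{eq:near}
  \norm{f_{\rm near}}_{H^r}\lesssim\sum_t(t/T)^{r-r'}T^{s-r+1/2}\lesssim h^{s-r+1/2}.
\end{equation}

For $f_{\rm far}$ we use the $L^1$ bounds in \eqref{eq:atom}, and the embedding $W^{d,1}\subset L^\infty$ on cubes of side $t$. For $|\beta|\le M-d$, the derivative $D^\beta$ of the level-$t$ part of $f_{\rm far}$ is bounded by a constant times
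\[
  t^{\nu-|\beta|}(T/t)^dT^{s-\nu}=t^{s-|\beta|}(t/T)^{\nu-d-s}\le t^{s-|\beta|}.
\]
Since $M-d>s$, these bounds imply
\begin{equation}\label{eq:far}
  \norm{f_{\rm far}}_{B^s_{\infty,\infty}}\lesssim1 .
\end{equation}
Also $f_{\rm far}=Sf-f_{\rm in}-f_{\rm near}$ belongs to $H^r\subset\XX$.

\emph{Step 3: comparison with $\bar f$.}
Let $v=\bar f-f_{\rm in}-f_{\rm near}$. On $\Omega$ we have $f_{\rm in}+f_{\rm near}=Sf$, so
\[
  (\lambda A+W)v=\one_\Omega u-u_{\rm in}-\lambda Af_{\rm near}.
\]
Test this equation with $v$. By \eqref{eq:sampling}, \eqref{eq:layer} and \eqref{eq:near},
\begin{equation}\label{eq:v}
  \norm{\one_\Omega v}_\XX+h^r\norm v_{H^r}\lesssim h^{s+1/2}.
\end{equation}

The equations for $\bar f$ and $Sf$ give $\bar f-Sf=S(\one_{\Omega^c}(\bar f-f))$. Moreover $\bar f-f=v-f_{\rm far}-e$. Let $\zeta$ be smooth, equal to $1$ on $\Omega^c$ and to $0$ near $\Omega'$. Then
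\[
  \bar f-f=-e+S(\zeta v)-S(\zeta\one_\Omega v)-Sf_{\rm far}-S(\one_{\Omega^c}e).
\]
Apply $h^mD^\alpha$ at a point of $\Omega'$. Each of the five terms is $O(h^s)$ by Lemma~\ref{lem:whole}. For the first, use (ii). For the second, use (iii) and \eqref{eq:v}. For the third, use (i), the last bound in \eqref{eq:tame}, and \eqref{eq:v}. For the fourth, use (ii), \eqref{eq:far} and $f_{\rm far}|_\Omega=0$. For the fifth, use the sup-norm bound in (i).
\end{proof}

\subsection{Risk bounds}

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)} and \textup{(e)}]
Proposition~\ref{prop:bias} with $W=p\dd y$ gives (e).

For (b), let $W$ be the empirical measure and write $\widehat f_\lambda=\bar f+\Xi$, where $\Xi$ is the fit to the noise. Then $D^\alpha\Xi(x)=n^{-1}\sum_iG_x(X_i)\epsilon_i$, where $G_x$ represents the functional $u\mapsto D^\alpha u(x)$ for the quadratic form $\int u^2\dd W+\lambda\norm u_K^2$. On $\cE_h$, \eqref{eq:sampling} gives
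\begin{equation}\label{eq:weights}
  n^{-2}\sum_iG_x(X_i)^2\lesssim(nh^{d+2m})^{-1}.
\end{equation}
Thus, given the design, $D^\alpha\Xi(x)$ is sub-Gaussian with variance proxy $C/(Nh^{d+2m})$.

For every design, $\norm{\bar f}_K^2\lesssim\lambda^{-1}$ and $\EE[\norm\Xi_K^2\mid X_1,\dots,X_n]\lesssim(N\lambda^2)^{-1}$. Since $m<\tau$, the norm $\norm\Xi_K$ controls a H\"older norm of $D^\alpha\Xi$. The supremum of $|D^\alpha\Xi|$ can therefore be replaced by its maximum over a grid whose mesh is a fixed power of $h$. This maximum costs a factor $\log(1/h)$ in the second moment. The same two norm bounds handle the event $\cE_h^c$. With Proposition~\ref{prop:bias}, we obtain
\[
  \EE\sup_{\Omega'}|D^\alpha(\widehat f_\lambda-f^\ast)|^2
  \lesssim h^{2(s-m)}+\frac{\log(1/h)}{Nh^{d+2m}}+h^{-C}e^{-cnh^d},
\]
and the same bound without the logarithm at a single point. For both tunings in (b), $nh^d=\sigma^2Nh^d\gtrsim h^{-2s}$. The last term is then negligible, and (b) follows.
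\end{proof}

Statement (b) contains (c) and (d).

\section{Proof of necessity}\label{app:nec}

We prove the remaining implications of Theorem~\ref{thm:main} together with Theorem~\ref{thm:power}. Let $\gamma\ge0$ be small. We write $x\preccurlyeq y$ if $x\le Ct^{-C'\gamma}y$ for all small $t$, where $C'$ depends only on $d$, $\nu$ and $s$. For Theorem~\ref{thm:main} we take $\gamma=0$, and then $\preccurlyeq$ means $\lesssim$. A quantity is \emph{negligible} if it is smaller than every power of $t$.

\subsection{From the risk to the population bias}

\begin{lemma}[Transfer to the population]\label{lem:transfer}
Let $d\ge1$, let $K$ be any Sobolev kernel, and fix $L$ and $0\le\gamma<s/2$. Suppose that the bound in \textup{(c)} holds with $N^{-2(s-\gamma)/(2s+d)}$ on the right, or that $\gamma=0$ and the bound in \textup{(d)} holds. If $s\ge d/4$, it is enough to suppose this for $\sigma=1$. Then for every small $t$ there is $\lambda$ with
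\begin{equation}\label{eq:population}
  \lambda\preccurlyeq t^\nu\preccurlyeq\lambda,\qquad\mathrm{bias}(\lambda)\preccurlyeq t^s .
\end{equation}
\end{lemma}

\begin{proof}
Choose $n$ and $\sigma$ so that $t^{2s+d}\asymp1/N$ in case (c), and $t^{2s+d}\asymp(\log N)/N$ in case (d). Take $\sigma=1$ if $s\ge d/4$, and $\sigma^2\ge t^{-d/2}$ otherwise. Let $\lambda=h^\nu$ be a parameter whose risk is $O(t^{2(s-\gamma)})$, and write $\widehat f_\lambda(x)=\sum_iw_i(x)Y_i$.

\emph{Step 1: the size of $h$.}
Let $t^{1+s/d}\le\rho\le t^{1/2}$. Then $n\rho^d\gtrsim t^{-s}$, so $\cE_\rho^c$ has negligible probability.

Suppose that $h\le\rho$. For $\phi\in H^r$, the residual $e=\phi-\sum_iw_i\phi(X_i)$ satisfies $\int e^2\dd W+\lambda\norm e_K^2\le\lambda\norm\phi_K^2$. On $\cE_\rho$, \eqref{eq:sampling} gives $\sup_\Omega|e|\lesssim\rho^\tau\norm\phi_K$. Let $\phi$ be a bump of height $1$ and radius $C_2\rho$ centered at $x$. Then $\norm\phi_K\lesssim(C_2\rho)^{-\tau}$, so $\sup_\Omega|e|\le1/4$ if $C_2$ is a large constant. Since $\sum_i\phi(X_i)^2\lesssim n\rho^d$, the Cauchy--Schwarz inequality gives
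\[
  \sum_iw_i(x)^2\gtrsim\frac1{n\rho^d},\qquad
  \sum_i(w_i(x)-w_i(x'))^2\gtrsim\frac1{n\rho^d}\quad\text{if }|x-x'|\ge C_2\rho .
\]
The pointwise risk is therefore at least $c/(N\rho^d)$. By Sudakov's inequality and the symmetry of the noise, the uniform risk is at least $c\log(1/\rho)/(N\rho^d)$. In both cases the risk is at least $ct^{2s}(t/\rho)^d$.

Suppose instead that $h\ge\rho$. As in \eqref{eq:weights}, $\sum_iw_i(0)^2\lesssim1/(n\rho^d)$ on $\cE_\rho$. Let $\phi$ be a bump of height $1$ and radius $c_2\rho$ centered at $0$. On $\cE_\rho\cap\cE_{c_2\rho}$ we have $|\sum_iw_i(0)\phi(X_i)|\le Cc_2^{d/2}\le1/2$ if $c_2$ is a small constant. The target $c\rho^s\phi\in\FF_s$ then has risk at least $c'\rho^{2s}$.

Comparing these two lower bounds with the assumed risk gives $t^{1+2\gamma/d}\lesssim h\lesssim t^{1-\gamma/s}$. This is the first part of \eqref{eq:population}.

\emph{Step 2: the mean of the estimator.}
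Let $P$ be the uniform law on $\Omega$, and put $e=f^\ast-f_\lambda$ and $w=(\lambda A+P)^{-1}\delta_0$. Two applications of the resolvent identity give
\[
  \bar f(0)-f_\lambda(0)=\int we\dd(W-P)
  -\bigl\langle(\lambda A+W)^{-1}\bigl(w(W-P)\bigr),\,e(W-P)\bigr\rangle .
\]
The first term has mean zero. Let $\norm\cdot_\ast$ be the norm dual to $(\int u^2\dd P+\lambda\norm u_K^2)^{1/2}$. By \eqref{eq:sampling} for $P$, we have $\norm{\delta_y}_\ast^2\lesssim h^{-d}$ for $y\in\Omega$. Independence then gives
\[
  \EE\norm{g(W-P)}_\ast^2\lesssim\frac{\norm g_{L^2(P)}^2}{nh^d}
\]
for every bounded $g$. We have $\norm w_{L^2(P)}\le\norm{\delta_0}_\ast\lesssim h^{-d/2}$. Comparing the population objective at $f_\lambda$ and at the mollification by $\Phi_h$ of a compactly supported extension of $f^\ast$ gives $\norm e_{L^2(P)}\lesssim h^s$.

On $\cE_h$, by \eqref{eq:sampling}, the second term is at most $C\norm{w(W-P)}_\ast\norm{e(W-P)}_\ast$. On $\cE_h^c$ it is at most a fixed power of $1/h$. Up to a negligible error, we conclude that
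\[
  |\EE\widehat f_\lambda(0)-f_\lambda(0)|\lesssim\frac{h^{s-d/2}}{nh^d}
  \preccurlyeq\frac{t^{3s-d/2}}{\sigma^2}\le t^s .
\]
The risk bound gives $|\EE\widehat f_\lambda(0)-f^\ast(0)|\preccurlyeq t^s$, and \eqref{eq:population} follows.
\end{proof}

\subsection{From the population bias to the kernel}

We first record an identity that holds for every Sobolev kernel. In the reference model, put $\lambda'=(2L)^d\lambda$ and
\[
  w=(\lambda'A+\one_\Omega)^{-1}\delta_0,\qquad
  u=\delta_0-\one_\Omega w,\qquad J=\one_{\Omega^c}w .
\]
Then $f^\ast(0)-f_\lambda(0)=\jp{u,f^\ast}$. Also $K\ast u=\lambda'w$, so that $u+K\ast u/\lambda'=\delta_0+J$. Replace $u$ and $J$ by $t^du(t\,\cdot)$ and $t^dJ(t\,\cdot)$, and set
\[
  R=L/t,\qquad z=\lambda't^{-\nu},\qquad\fm_t(\xi)=t^{-\nu}\mu(\xi/t).
\]
The identity becomes
\begin{equation}\label{eq:identity}
  (z+\fm_t)\,\widehat u=z(1+\widehat J\,),\qquad J=0\text{ on }B(0,R).
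\end{equation}

Suppose that \eqref{eq:population} holds. Then $\norm J_2$ is at most a fixed power of $1/t$, because $\norm w_K\lesssim1/\lambda$. Let $\varphi\in C_c^\infty(\RR^d\setminus\{0\})$ be radial. If $|g|\le1$, the function $\varphi(tD)g$ has $B^s_{\infty,\infty}$ norm $O(t^{-s})$. Testing the bias on these functions gives
\begin{equation}\label{eq:uA}
  \norm{\varphi\widehat u}_\cA\lesssim t^{-s}\,\mathrm{bias}(\lambda).
\end{equation}

\begin{proposition}[Recovering the kernel]\label{prop:nec}
Let $d\ge2$, let $K$ be an isotropic Sobolev kernel, and let $\gamma\ge0$ be small in terms of $d$, $\nu$ and $s$. Suppose that, for arbitrarily large $L$, \eqref{eq:population} can be met for every small $t$. Then $\norm{\Pi_tK}_{L^1(B)}\preccurlyeq t^\nu$ for every ball $B$.
\end{proposition}

\begin{proof}
Fix one such $L$. Choose radial cutoffs $\varphi_1,\varphi_2,\varphi_3\in C_c^\infty(\RR^d\setminus\{0\})$, with values in $[0,1]$, such that $\varphi_{i+1}=1$ near $\supp\varphi_i$ for $i=0,1,2$. Since $\fm_t$ is radial, we may average $u$ and $J$ over rotations. This preserves \eqref{eq:identity} and \eqref{eq:uA}. Put $\fm=(z+\fm_t)/(1+z)$ and $U=(1+1/z)\widehat u$. Both are real and radial, and
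\[
  \fm U=1+\widehat J,\qquad\fm\asymp1\text{ on }\supp\varphi_3,\qquad\norm{\varphi_2U}_\cA\preccurlyeq1 .
\]
Let $J_2=\varphi_2(D)J$. It is negligible on $B(0,7R/8)$. Since $\widehat J_2=\varphi_2(\fm U-1)$, we have $\norm{J_2}_2\preccurlyeq1$.

We use the following tail bound twice. If $g$ is radial and its spectrum lies in $\supp\varphi_2$, then
\begin{equation}\label{eq:tail}
  \norm g_{L^2(|y|>2\rho)}\lesssim\rho^{-a}\norm g_1,\qquad\rho\ge1 .
\end{equation}
To see this, write $g=\varphi_3(D)(\one_{|y|>\rho}g)+\varphi_3(D)(\one_{|y|\le\rho}g)$. The first part is bounded by \eqref{eq:sphere} and Plancherel's theorem. The second decays rapidly outside $B(0,2\rho)$.

\emph{Step 1: $U\asymp1$ on $\supp\varphi_1$.}
On a fixed annulus, the Fourier transform of the uniform probability measure on the sphere of radius $\rho$ is $O(\jp\rho^{-1/2})$, and its gradient is $O(\jp\rho^{1/2})$. It is therefore bounded in $C^{1/2}$, uniformly in $\rho$. Hence $\norm{\varphi_2U}_{C^{1/2}}\preccurlyeq1$.

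Let $\theta\ge0$ be a Schwartz function of integral one whose inverse Fourier transform is supported in $B(0,1/2)$, and put $\theta_R=R^d\theta(R\,\cdot)$. Then $\theta_R\ast\widehat J_2$ is negligible. Convolve the identity $\varphi_2\fm U=\varphi_2+\widehat J_2$ with $\theta_R$. On $\supp\varphi_1$ this gives
\[
  \bigl|\,U\cdot\bigl(\theta_R\ast(\fm\one_{\supp\varphi_2})\bigr)-1\,\bigr|\preccurlyeq R^{-1/2}.
\]
The right side tends to zero for small $\gamma$. The factor that multiplies $U$ lies between two positive constants. This proves the claim.

\emph{Step 2: inversion.}
Define $v$ and $k$ by $\widehat v=\varphi_0/U$ and $\widehat k=\varphi_0\fm$. Corollary~\ref{cor:wiener} gives $\norm v_1\preccurlyeq1$, and we have $k=v+v\ast J_2$. On $B(0,R/2)$, the contribution of $\one_{|y|\le R/4}v$ to $v\ast J_2$ is negligible. By \eqref{eq:sphere}, the Fourier transform of the rest of $v$ is $\preccurlyeq R^{-a}$ on $\supp\varphi_2$. Up to a negligible term, therefore,
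\begin{equation}\label{eq:bootstrap}
  \norm{k-v}_{L^2(B(0,R/2))}\preccurlyeq R^{-a}\norm{J_2}_2 .
\end{equation}
The kernel $k$ is related to $K$ by
\begin{equation}\label{eq:undo}
  t^{d-\nu}(\Pi_tK)(ty)=(1+z)k(y)-z\check\varphi_0(y),\qquad1+z\preccurlyeq1 .
\end{equation}
Combine \eqref{eq:bootstrap} with $\norm{J_2}_2\preccurlyeq1$ and with \eqref{eq:tail} for $v$. This gives
\begin{equation}\label{eq:firstpass}
  \norm{\Pi_tK}_{L^2(Z)}\preccurlyeq t^{\nu-d/2+a}
\end{equation}
for every compact $Z\subset B(0,L/2)\setminus\{0\}$. Since $L$ can be taken arbitrarily large, \eqref{eq:firstpass} holds for every compact $Z\subset\RR^d\setminus\{0\}$.

\emph{Step 3: a better bound for $J_2$.}
Fix $L$ again. By Lemma~\ref{lem:trunc}, replace $K$ by a compactly supported kernel $\chi K$ that agrees with it on $\Omega-\Omega$. The bias does not change, so Steps 1 and 2 apply to the new kernel. The bound \eqref{eq:firstpass} is a statement of local Besov regularity, and so it is preserved by multiplication by $\chi$. Outside a neighborhood of the support of $\chi K$, the blocks of $\chi K$ are negligible in $L^2$. Thus the kernel $k_3$ defined by $\widehat k_3=\varphi_3\fm$ satisfies
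\[
  \norm{k_3}_{L^2(|y|>R/16)}\preccurlyeq R^{-a}.
\]
Write $k_3=k'+k''$, where $k'$ is the product of $k_3$ and a smooth cutoff at scale $R$, supported in $B(0,R/8)$ and equal to $1$ on $B(0,R/16)$. Then $\norm{\widehat{k'}}_\infty\lesssim1$ and $\norm{k''}_2\preccurlyeq R^{-a}$.

With $u_2$ defined by $\widehat u_2=\varphi_2U$, we have $J_2=k_3\ast u_2-\check\varphi_2$. Recall that $J_2$ is negligible on $B(0,R/2)$. Estimating it outside this ball and using \eqref{eq:tail} for $u_2$, we find, up to negligible terms,
\[
  \norm{J_2}_2\le\norm{\widehat{k'}}_\infty\norm{u_2}_{L^2(|y|>R/4)}+\norm{k''}_2\norm{u_2}_1\preccurlyeq R^{-a}.
\]
Now \eqref{eq:bootstrap} and the Cauchy--Schwarz inequality give
\[
  \norm k_{L^1(B(0,R/2))}\preccurlyeq1+R^{d/2-2a}=1+R^{1-d/2}\le2 .
\]
By \eqref{eq:undo}, $\norm{\Pi_t(\chi K)}_{L^1(B(0,L/2))}\preccurlyeq t^\nu$. On this ball, $\Pi_tK-\Pi_t(\chi K)$ is negligible. Since $L$ is arbitrarily large, the proposition follows.
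\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:main} and \ref{thm:power}]
With $\gamma=0$, statement (e) gives \eqref{eq:population} directly, and (c) or (d) gives it through Lemma~\ref{lem:transfer}. Proposition~\ref{prop:nec} then yields (a). This proves Theorem~\ref{thm:main}.

Now let $\gamma>0$ be small and put $\eta=2\gamma/(2s+d)$. If the weakened bound in Theorem~\ref{thm:power} held for arbitrarily large $L$, the same two results would give $K\in B^{\nu-C'\gamma}_{1,\infty,\mathrm{loc}}$. This is a contradiction once $C'\gamma\le\delta$.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\subsection{Profiles that are positive definite in a higher dimension}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
By Schoenberg's theorem \cite{Schoenberg}, a continuous profile is positive definite on $\RR^D$ exactly when it is the Fourier transform of a mixture of uniform measures on spheres in $\RR^D$. Let $G$ be the finite mixing measure of the radii. For $D\ge d+2$, projection onto $\RR^d$ gives
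\[
  \mu(\xi)=c\int_0^\infty\rho^{-d}\,(1-|\xi|^2/\rho^2)_+^{\beta}\dd G(\rho),
  \qquad\beta=\frac{D-d}2-1 .
\]
The inverse Fourier transform of $(1-|\xi|^2)_+^\beta$ is the Bochner--Riesz kernel. For large $|y|$ it equals
\begin{equation}\label{eq:BR}
  c'|y|^{-\beta-(d+1)/2}\bigl\{\cos(|y|-c'')+O(|y|^{-1})\bigr\},\qquad c'\ne0 ;
\end{equation}
see \cite[Chapter~IV]{SteinWeiss}.

Let $D=2d+2$. Then $\beta=d/2$, and the Bochner--Riesz kernel is integrable. The upper bound for $\mu$ on $\{\rho/4\le|\xi|\le\rho/2\}$ gives $G([\rho,2\rho])\lesssim\rho^{d-\nu}$. For $t<1$, only radii $\rho\gtrsim1/t$ contribute to $\Pi_tK$. Hence
\[
  \norm{\Pi_tK}_1\lesssim\int_{\rho\ge c/t}\rho^{-d}\dd G(\rho)\lesssim t^\nu ,
\]
which gives (a).

Let $D=2d+1$, so that $\beta=(d-1)/2$. Take
\[
  \mu(\xi)=\jp\xi^{-\nu}+\sum_{j\ge1}2^{-j\nu}(1-4^{-j}|\xi|^2)_+^\beta .
\]
This is the spectral density of a Sobolev kernel of order $\nu$. The first term gives a Mat\'ern profile, which is positive definite in every dimension. The sum corresponds to a finite mixing measure, because $\nu>d$. So the profile is positive definite on $\RR^D$.

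Let $\varphi$ be smooth, supported in $\{3/4<|\xi|<5/4\}$, and equal to $1$ near the unit sphere. The differences $2^{j\nu}\varphi(\xi)\mu(2^j\xi)-(1-|\xi|^2)_+^\beta$ form a bounded family in $C_c^\infty$. The exponent in \eqref{eq:BR} is now $-d$, so
\[
  2^{j\nu}\norm{\varphi(2^{-j}D)K}_{L^1(B(0,1))}\ge cj-C .
\]
Thus (a) fails.
\end{proof}

\subsection{The counterexample without isotropy}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
For $k\ge1$ and $\theta\in\RR^k$, let $g_k(\theta)=k^{-1}\sum_{i\le k}\cos\theta_i$. Convolution with its Fourier coefficients is the transition operator $\mathsf P$ of simple random walk on $\ZZ^k$. Let $0\le z\le1/4$ and $\zeta=i\sqrt{1/2+z}$, and put $F(x)=\zeta^{|x|_1}$. At most $|x|_1$ coordinates of $x$ are nonzero, so
\[
  |(\mathsf P-\zeta)F(x)|\le Ck^{-1}|x|_1|\zeta|^{|x|_1}\le C'/k,\qquad\norm F_\infty=1 .
\]
We have $z+\frac12+g_k^2=(g_k+\zeta)(g_k-\zeta)$. It follows that the Fourier coefficients of $1/(z+\frac12+g_k^2)$ have $\ell^1$ norm at least $ck$. As $z$ varies, these sequences form a compact subset of $\ell^1(\ZZ^k)$. Hence one finite set $I_k\subset\ZZ^k$ carries at least three quarters of each of their norms.

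Fix radial $\varphi,\chi\in C_c^\infty(\{3/4<|\xi|<5/4\})$ with $\varphi\not\equiv0$, $0\le\chi\le1$, and $\chi=1$ on $\supp\varphi$. Choose $v_k\in\RR^k$ so that the numbers $x\cdot v_k$, $x\in I_k$, are far apart, and put $G_k(\xi)=g_k(\xi_1v_k)^2$. The inverse Fourier transform of $\varphi/(z+\frac12+G_k)$ is a sum of translates of $\check\varphi$, with the coefficients above. The translates indexed by $I_k$ are almost disjoint. Therefore
\begin{equation}\label{eq:WP}
  \norm{\varphi/(z+\tfrac12+G_k)}_\cA\ge c'k\qquad\text{for }0\le z\le1/4 ,
\end{equation}
with $c'>0$ independent of $k$.

Let $\mu_0\asymp\jp\xi^{-\nu}$ be a smooth radial symbol of order $-\nu$ that equals $2^{-j\nu}$ on $\{3/4\le2^{-j}|\xi|\le5/4\}$ for each $j\ge1$. Let the sequence $k(j)$ take every positive integer value infinitely often, and define
\[
  \mu(\xi)=\mu_0(\xi)\Bigl\{\frac12+\sum_{j\ge1}\chi(2^{-j}\xi)\,G_{k(j)}(2^{-j}\xi)\Bigr\}.
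\]
This density is even and comparable to $\jp\xi^{-\nu}$. Each $G_k$ is the Fourier transform of a probability measure, so $\norm{\chi G_k}_\cA\le\norm\chi_\cA$. Hence $K\in B^\nu_{1,\infty}(\RR^d)$.

Suppose that one of the bounds in (c), (d), (e) holds for some $L$. Then \eqref{eq:population} holds with $\gamma=0$, either directly or by Lemma~\ref{lem:transfer}. Let $t=2^{-j}$, and apply \eqref{eq:population} at a small constant multiple of $t$. For all large $j$ this gives $\lambda$ with $\mathrm{bias}(\lambda)\lesssim t^s$ and $z=\lambda't^{-\nu}\in[z_0,1/4]$, where $z_0>0$ is fixed. By \eqref{eq:identity} and \eqref{eq:uA},
\[
  \varphi\widehat u=\frac{z\varphi}{z+\frac12+G_{k(j)}}\,(1+\widehat J\,),\qquad
  \norm{\varphi\widehat u}_\cA\le C ,
\]
with $C$ independent of $j$. Fix $k$, and let $j\to\infty$ along a subsequence on which $k(j)=k$ and $z$ converges. The fraction stays bounded in $C_c^\infty$. The function $J$ vanishes on $B(0,L/t)$ and has polynomially bounded norm, so its contribution to the inverse Fourier transform tends to zero locally uniformly. Fatou's lemma and \eqref{eq:WP} give $z_0c'k\le C$. This is false for large $k$.
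\end{proof}

\end{document}
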